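# Sample Complexity of Convex Optimization-Based Identification Under an Arbitrary Noise Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the parameter $\theta^*\in\mathbb R^d$ of a linear stochastic system can be identified with the best convex loss, when the noise is i.i.d. with an arbitrary law. The answer is given by an explicit function $J(h)$ of that law. For standard Gaussian regressors and $d$ above an absolute constant, the best offline convex criterion needs $d/J(h)$ samples to reach accuracy $h$, up to absolute constant factors. In the same setting, the best stochastic gradient recursion with convex losses and scalar gains needs the sum of this quantity over the dyadic scales between the initial error and $h$. We then give a recursive algorithm that does not know the noise law and learns its loss from the residuals. Under a conditional excitation and sixth-moment condition on the regressors, with a known constant, it converges almost surely in every dimension. The expected last time at which its error exceeds $h$ is at most a constant times the same sum, plus a start-up term independent of $h$. No moment, density, symmetry or shape condition is placed on the noise.

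## I. Introduction

Many identification problems lead to the stochastic system
$$y_{k+1}=\theta^{*T}x_k+w_{k+1},\qquad k\ge1, \tag{1}$$
with observed data $x_k\in\mathbb R^d$ and $y_{k+1}\in\mathbb R$, and noise $w_{k+1}$. Given a convex loss $\Phi$, the prediction error method [2] estimates $\theta^*$ by minimizing
$$R_N(\theta)=\frac1N\sum_{k=1}^N\Phi(y_{k+1}-\theta^Tx_k), \tag{2}$$
or by following the stochastic gradient of this criterion. Ding, Zhao and Chen [1] established strong consistency of both procedures for a wide class of convex losses. They point out that a systematic rule for choosing $\Phi$ is missing, and they leave the convergence rates open. The two questions belong together, because the loss can change the order of the error. Under uniform noise, for example, least squares has error of order $N^{-1/2}$, while another convex criterion attains $N^{-1}$.

For a fixed regular noise density, the choice of loss is well understood. The likelihood score is asymptotically optimal and can be estimated from the data [3]–[6]. Feng, Kao, Xu and Samworth [7] found the convex loss with the smallest asymptotic variance and showed how to learn it by score matching. These results concern the rate $N^{-1/2}$. A separate theory treats the limit in which $N/d$ tends to a constant [8], [9].

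For nonregular noise, the available results impose shape conditions. Kao, Xu and Zhang [10] select an $L_l$ loss for symmetric noise. Compton and Valiant [11] nearly attain the two-point testing rate for location under symmetric log-concave mixtures. The closest work is that of Compton and Schramm [12]. For symmetric log-concave noise, they show that a data-driven $L_l$ regression is optimal up to a factor $\log^4N$ in sample size. They also prove a barrier for all convex losses in one model, where some observations are noiseless and the others are Gaussian.

These works leave open what convex losses can achieve under a general noise law, and whether this can be achieved when the law is unknown. We obtain three results.

- First, for every noise law, the best convex criterion (2) has sample complexity of order $d/J(h)$. The lower bound, proved for Gaussian regressors and $d\ge d_0$ with $d_0$ absolute, holds even if the loss is chosen after seeing the noise values.
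- Second, in the same setting, the best gradient recursion with convex losses and scalar gains has sample complexity of order $\sum_j d/J(2^{-j}h_0)$. The sum runs from the initial error $h_0$ down to $h$.
- Third, one recursive algorithm attains this sum for all noise laws at once, with no logarithmic loss, apart from a start-up term. It stores $O(d+\log^6k)$ numbers and allows any dimension and any regressors satisfying assumption A2) below.

Section II introduces $J$ and treats the offline criteria. Section III treats the recursive algorithms. Section IV gives examples, Section V concludes, and the longer proofs are in the Appendix.

*Notation.* We write $t_+=\max(t,0)$, $t_-=\max(-t,0)$, and $\mathbb I$ for an indicator. Positive constants $c,C$ may change from line to line. They depend at most on the number $\kappa$ in A2), and they are absolute for Gaussian regressors. They never depend on the noise law, on $d$ or on $h$. The relation $a\asymp b$ means $cb\le a\le Cb$.

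## II. Convex Optimization-Based Identification Criteria

Let $\{\mathcal F_k\}$ be a filtration such that $(x_k,y_{k+1})$ is $\mathcal F_{k+1}$-measurable. We use the following assumptions.

- **A1)** Each $w_{k+1}$ has the same law $F$ and is independent of $(\mathcal F_k,x_k)$.
- **A2)** There is $\kappa\ge1$ such that, for all $k$ and all unit vectors $e$,
$$\operatorname{Var}(e^Tx_k\mid\mathcal F_k)\ge1/\kappa,\qquad \mathbb E[(e^Tx_k)^6\mid\mathcal F_k]\le\kappa .$$
- **A3)** Each $x_k$ is standard Gaussian and independent of $\mathcal F_k$.

The law $F$ is arbitrary, and A3) implies A2). Assumption A2) excludes an intercept, which cannot be identified when the location of $F$ is unknown.

Let $w$ have law $F$. For $h\ge0$ and a bounded nondecreasing function $\psi$, set
$$\Delta_h(\psi)=\mathbb E[\psi(w+h)-\psi(w)],\qquad W_h(\psi)=\mathbb E\psi_+(w+h)^2+\mathbb E\psi_-(w)^2 .$$
Define the *convex information* of $F$ at scale $h$ by
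$$J(h)=\sup_\psi\{2\Delta_h(\psi)-W_h(\psi)\}. \tag{3}$$
Here $\psi$ plays the role of $\Phi'$. The quantity (3) is a finite-difference counterpart of the antitonic information of [7]. It can be computed from the concentration of $F$ in its tails. For $j\ge0$, put
$$M_j^\pm(h)=\sup\{\mathbb P(t\le\pm w<t+h):\ \mathbb P(\pm w\ge t)\le2^{-j}\}.$$

**Proposition 1.** *For every law $F$ and every $h>0$, the following hold.*

*(a) $\Delta_h(\psi)^2\le J(h)W_h(\psi)$ for every nondecreasing $\psi$ with $W_h(\psi)<\infty$.*

*(b) $J$ is nondecreasing and is the same for $w$ and $-w$. Also $0<J(h)\le2$ and $J(th)\le\lceil t\rceil^2J(h)$ for $t>0$.*

*(c) If $\psi$ is nondecreasing and $|\psi|\le b$, then*
$$\mathbb E\psi(w+s)^2\le2\mathbb E\psi(w+s')^2+b^2J(|s-s'|).$$

*(d) There is a nondecreasing $\psi$ of constant sign with $|\psi|\le1$, $\Delta_h(\psi)\ge J(h)/6$ and $\mathbb E\psi(w)^2\le4J(h)$.*

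*(e) If $\xi$ is standard Gaussian and independent of $w$, and $\psi$ is nondecreasing, then*
$$\mathbb E[\xi\psi(w+h\xi)]\le C\{J(h)\,\mathbb E\psi(w+h\xi)^2\}^{1/2}$$
*whenever the right side is finite.*

*(f) $J(h)\asymp\sum_{j\ge0}2^j\{M_j^+(h)^2+M_j^-(h)^2\}$.*

*Proof.* See Appendix B.

By a *convex loss* we mean a convex function $\Phi:\mathbb R\to\mathbb R$ that attains its minimum.

**Theorem 1.** *Assume A1), and let $h>0$.*

*(i) Assume A3), $d\ge d_0$ and $N\le cd/J(h)$. Let $\Phi$ be any convex loss, possibly depending on $w_2,\dots,w_{N+1}$. With probability at least $3/4$, there is a point $\theta$ such that*
$$\|\theta-\theta^*\|>h,\qquad R_N(\theta)\le\min_{\|\theta'-\theta^*\|\le h}R_N(\theta').$$

*(ii) Assume that the regressors are i.i.d., centered, independent of the noise, and satisfy A2). There is a convex loss, depending only on $F,h,\kappa$, with the following property. If $N\ge Cd/J(h)$, then with probability at least $3/4$ the minimizers of $R_N$ exist and all lie within $h$ of $\theta^*$.*

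*Proof.* See Appendix C.

**Remark 1.** Suppose that $F$ has a log-concave density $f$, and put $f_h=f(\cdot-h)$. The pointwise maximizer in (3) is $(f_h-f)/\max(f_h,f)$, which is then monotone. Hence $J(h)=\int(f_h-f)^2/\max(f_h,f)$, and this is within a factor 4 of $\int(\sqrt{f_h}-\sqrt f)^2$. For these laws, Theorem 1 gives the Hellinger rate studied in [11], [12]. For other laws, $J$ can be polynomially smaller than the squared Hellinger distance, as Section IV shows.

## III. Recursive Identification Algorithms

For $h_0>0$ and an integer $m\ge0$, define
$$T_m(h_0)=\sum_{j=0}^m\frac d{J(2^{-j}h_0)} .$$

### A. The best recursion for a given noise law

Consider the recursions
$$\theta_{k+1}=\theta_k+x_k\psi_k(y_{k+1}-\theta_k^Tx_k), \tag{4}$$
where $\psi_k$ is an $\mathcal F_k$-measurable nondecreasing function. Between truncations, stochastic gradient algorithms such as those of [1] have this form, with $\psi_k=a_k\Phi'$. We allow the loss and the stepsize to change at every step, and to depend on $F$ and even on $\theta^*$.

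**Theorem 2.** *Assume A1), A3) and $d\ge d_0$. Let $h_0=\|\theta_1-\theta^*\|>0$ and $m\ge1$. Let $\nu$ be the number of steps until $\|\theta_k-\theta^*\|\le2^{-m}h_0$ holds for the first time.*

*(i) Every recursion (4) satisfies $\mathbb P(\nu\le cT_m(h_0))\le1/4$.*

*(ii) Some recursion (4) satisfies $\mathbb E\nu\le CT_m(h_0)$.*

*Proof.* See Appendix D.

### B. A recursive algorithm for an unknown noise law

The algorithm works in rounds. Its state is an estimate $\theta$ and a guess $h$ of the error. It uses three constants depending only on $\kappa$: a large $B$, a small $\gamma$, and a large integer $\lambda$. Samples with $\|x_k\|>B\sqrt d$ are skipped. A *block* is a run of fresh samples that are not skipped.

Let $\zeta_k$ be i.i.d. dither variables with density $\pi(t)=\frac32(1+|t|)^{-4}$. Each $\zeta_k$ is generated independently of $(\mathcal F_k,x_k,w_{k+1})$ and is included in $\mathcal F_{k+1}$. For a sign $\sigma=\pm1$, the quantized residual at $\theta$ is
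$$Z_k=\lfloor\sigma(y_{k+1}-\theta^Tx_k)/h+\zeta_k\rfloor .$$

Let $\Psi$ be the set of nondecreasing functions $\psi:\mathbb Z\to[0,1]$ with $\psi(-\infty)=0$, and write $\psi'(j)=\psi(j)-\psi(j-1)$. On a block with mean regressor $\hat x$, define
$$\hat D=\sum\psi'(Z_k),\qquad \hat V=\sum\psi(Z_k)^2,$$
$$\hat Q=\frac{\hat D}{\sqrt{1+\hat V}},\qquad \hat G=\sigma\sum(x_k-\hat x)\psi(Z_k).$$
These are the curvature, the noise level, the signal-to-noise ratio and the descent direction of the convex loss with derivative $\psi$.

**Algorithm 1 (identification with a learned loss).** Start from any $(\theta_1,h_0)$ with $h_0>0$. A round from the state $(\theta,h)$ has three steps.

1. *Learn a loss.* For $n=1,2,4,\dots$, and for both signs $\sigma$ at each $n$, run a *trial* on three blocks of size $n$.
   - On the first block, compute a finite set $\mathcal T\subset\mathbb Z$ by Algorithm 2.
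   - On the second, maximize $\hat Q$ over the $\psi\in\Psi$ whose jumps lie in $\mathcal T$.
   - The trial *succeeds* if this $\psi$ has $\hat Q\ge\lambda^4$ on the third block.

   Stop at the first success. Keep $n,\sigma,\psi$, and set $v=\lambda^2d(1+\hat V)$, with $\hat V$ taken from the third block.
2. *Descend.* Set $\theta'=\theta$. Repeat $\lambda$ times: take a block of size $dn$ with residuals at $\theta'$, and replace $\theta'$ by $\theta'+\gamma h\hat G/\hat D$. Do not move if $\hat D=0$.
3. *Test.* Take one more block of size $dn$ at $\theta'$. *Accept* if
$$\|\theta'-\theta\|\le2h,\qquad \hat V\le v,\qquad \hat D\ge\lambda^2\sqrt{dv},\qquad \|\hat G\|\le\gamma\hat D .$$
The next state is $(\theta',h/2)$ after acceptance, and $(\theta,2h)$ otherwise.

The estimate $\theta_k$ is the vector $\theta$ of the round in progress at time $k$.

**Algorithm 2 (search for jump points).** Given $Z_1,\dots,Z_n$, put $\Lambda=\log_2(2n)$.

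1. Put the $\Lambda^5$ largest distinct values into $\mathcal T$.
2. In parallel, for all powers of two $P\le L\le n/2$, cut the block into segments of length $2L$.
   - In the first half of each segment, each of the first $\min(\Lambda^4,L/P)$ groups of $P$ consecutive values nominates its maximum.
   - In the second half, count for each nominee $j$ the number $K_j$ of values equal to $j$ and the number $H_j$ of values at least $j$.
   - For each power of two $r\le n$, add to $\mathcal T$ the nominee, over all segments, with the largest $K_j$ among those with $H_j\le r$.

**Remark 2.** Every sample is read once, and $O(d+\log^6k)$ numbers are stored at time $k$. The fit in Step 1 needs only the counts at the points of $\mathcal T$. It is a quasi-concave program in $O(\log^5k)$ variables.

Several ingredients come from earlier work. The learned loss is of composite quantile type [13], and the fit is a version of the score matching of [7]. Smoothing by added noise is used in [14]. Step 3 is inspired by self-concordance arguments [15], and the backtracking by noisy binary search [16].

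Call a round *correct* if both of the following hold:

- it accepts only if $\|\theta'-\theta^*\|\le h/2$;
- it accepts if $\|\theta-\theta^*\|\le h$.

The analysis has three steps. We show that a nearly optimal loss is learned from $O(1/J(h))$ residuals, that each round is correct with high probability, and that backtracking repairs incorrect rounds at a constant-factor cost. In the next two lemmas, $a=\|\theta-\theta^*\|/h$, and probabilities are conditional on the past.

**Lemma 1.** *Assume A1) and A2). For one of the two signs, every trial with $nJ(h)\ge C\lambda^8(1+a)^{60}$ succeeds with probability at least $0.9$.*

*Proof.* See Appendix E.

**Lemma 2.** *Assume A1) and A2). For suitable $B,\gamma$ and all large $\lambda$, a round is correct with probability at least $1-C/\lambda$. Its expected duration is at most $C\lambda^9(1+a)^{60}d/J(h)$. Here $C$ does not depend on $\lambda$.*

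*Proof.* See Appendix F.

**Theorem 3.** *Assume A1) and A2), with any $d\ge1$. For the estimates of Algorithm 1, let*
$$\tau(h)=\sup\{k:\|\theta_k-\theta^*\|>h\},\qquad\sup\emptyset=0.$$
*There are $B,\gamma,\lambda$, depending only on $\kappa$, such that for every noise law and every $m\ge0$,*
$$\mathbb E\tau(2^{-m}h_0)\le CT_m(h_0)+C\Big(\frac{\|\theta_1-\theta^*\|}{h_0}\Big)^{64}\frac d{J(h_0)} . \tag{5}$$
*In particular, $\theta_k\to\theta^*$ almost surely. If $\|\theta_1-\theta^*\|\le h_0$, the last term can be dropped.*

*Proof.* Fix $\lambda$ so that a round is incorrect with probability at most $p$, a small absolute constant.

Write the scale of a round as $h=2^{-\ell}h_0$. We attach to it a counter $b$. Its initial value $b_1$ is the least integer $b\ge0$ with $\|\theta_1-\theta^*\|\le2^bh_0$. It becomes $(b-1)_+$ after a correct round and $b+3$ after an incorrect one.

The bound $\|\theta-\theta^*\|\le2^bh$ is preserved. Indeed, a correct acceptance gives an error at most the new scale. A correct rejection requires $b\ge1$ and doubles $h$. Any acceptance moves $\theta$ by at most $2h$.

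Put $Y=\ell-2b$. The error is then at most $2^{-Y}h_0$. A correct round increases $Y$ by 1 if $b=0$, and by 1 or 3 otherwise. An incorrect round decreases $Y$ by 5 or 7. Hence $8^{-Y}$ is a supermartingale for small $p$.

A round contributes to $\tau(2^{-m}h_0)$ only if $Y<m$ in that round or a later one. Given the whole outcome of the round, the maximal inequality bounds the probability of this event by $8^7\,8^{-(Y-m)_+}$, where $Y$ is the value at the start of the round. Set
$$A=2^{64},\qquad \omega(y)=8^{-(y-m)_+}\,\frac d{J(2^{-y}h_0)} .$$
By Proposition 1(b), $\frac18\le\omega(y+1)/\omega(y)\le4$ and $1/J(h)\le16^b/J(2^{-Y}h_0)$. Lemma 2 therefore gives
$$\mathbb E\tau(2^{-m}h_0)\le C\,\mathbb E\sum_{\text{rounds}}A^b\omega(Y). \tag{6}$$

Consider the Lyapunov function $U=5\sum_{y\ge Y}\omega(y)+A^b\omega(Y)$.

- A correct round with $b=0$ lowers $U$ by at least $2\omega(Y)$.
- A correct round with $b\ge1$ does not increase the first term, and multiplies the second by at most $64/A$.
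- An incorrect round raises $U$ by at most an absolute constant times $A^b\omega(Y)$.

For small $p$, the expected decrease is thus at least $A^b\omega(Y)/4$. So the expected sum in (6) is at most four times the initial value of $U$. That value is at most $CT_m(h_0)+C(b_1+A^{b_1})d/J(h_0)$, which proves (5). Since all the times $\tau(2^{-m}h_0)$ are almost surely finite, convergence follows. ∎

**Remark 3.** Suppose that A3) holds, $d\ge d_0$ and $h_0\asymp\|\theta_1-\theta^*\|$. Theorem 3 then compares with the two benchmarks as follows.

- For every noise law, Algorithm 1 is within a constant factor of the best recursion (4). Algorithm 1 uses blocks and is not itself of the form (4).
- With $h=2^{-m}h_0$, we always have $T_m(h_0)\le(m+1)d/J(h)$. So it is within a factor $C(m+1)$ of the best offline criterion.
- Suppose that $J(s)/J(t)\le K(s/t)^\alpha$ for $s\le t\le h_0$, with $\alpha>0$. The sum is then geometric, and the factor $m+1$ is replaced by a constant depending on $K$ and $\alpha$.

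Moreover, $T_m(h_0)\le C4^md/J(h_0)$. Under A1) and A2) alone, the error is therefore $O(k^{-1/2})$ in probability for every noise law.

**Remark 4.** Two common kinds of dependent data satisfy A1) and A2) after subsampling.

- Let the pairs $(x_k,w_{k+1})$ be stationary and $\phi$-mixing and satisfy A1), with $x_k$ not concentrated on an affine hyperplane. Use the indices that are multiples of a large $s$ and have $\|x_k\|\le K$, for a large $K$. Their conditional laws are uniformly close in total variation to a bounded law with nonsingular covariance.
- Consider a stable ARX system whose inputs and noise are independent nondegenerate i.i.d. sequences with sixth moments. Then $x_k$ is a linear function of $x_{k-d}$ plus an independent vector with nonsingular covariance. Use the multiples $k$ of $d+1$ with $\|x_{k-d}\|\le K$.

In both cases, a positive fraction of the data is used, by the ergodic theorem. Theorem 3 applies with time counted in used samples and with $\kappa$ depending on the system.

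## IV. Examples

Proposition 1(f) gives the following orders as $h\to0$, with constants depending on the law. In the setting of Theorem 1(i), the last column is the error of the best convex criterion for large $N/d$. Algorithm 1 attains each of these orders without knowing the law.

| Noise law | $J(h)$ | Error |
|---|---|---|
| Gaussian, Laplace or Cauchy | $h^2$ | $(d/N)^{1/2}$ |
| Equal mixture of a Gaussian and a uniform law | $h^2$ | $(d/N)^{1/2}$ |
| Uniform, or one-sided Pareto of any index | $h$ | $d/N$ |
| Gamma with shape $0<\alpha<2$ | $h^\alpha$ | $(d/N)^{1/\alpha}$ |
| Density proportional to $\lvert t\rvert^{\alpha-1}e^{-\lvert t\rvert}$, $0<\alpha<1$ | $h^{2\alpha}$ | $(d/N)^{1/(2\alpha)}$ |

In the second and fifth rows, the squared Hellinger distances have orders $h$ and $h^\alpha$. Thus convex losses gain nothing in rate from the interior jump, and they exploit the interior pole only in part. They fully exploit the same singularities at an end of the support.

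Finally, let $F=\epsilon\delta_0+(1-\epsilon)\mathcal N(0,1)$ with $0<\epsilon\le1/2$. Then $J(h)\asymp\epsilon^2+h^2$ for $h\le1$. For every $h\le\epsilon/2$, the offline complexity has order $d/\epsilon^2$. This corresponds to $N\epsilon\asymp\sqrt{Nd}$ noiseless observations, the barrier found in [12]. From initial error 1, the recursive complexity has order $(d/\epsilon^2)\log(\epsilon/h)$. So the gap between Theorems 1 and 2 can be unbounded.

## V. Concluding Remarks

For Gaussian regressors and $d\ge d_0$, one function of the noise law determines the sample complexity of both the best convex criterion and the best recursion (4). Algorithm 1 attains the second complexity without knowledge of the law, under the weaker assumption A2).

The constants in the proofs are large, and no claim is made about practical tuning. Open questions include lower bounds in small dimensions and for other regressors. It is also open whether an offline procedure that does not know $F$ can attain $d/J(h)$ when $J$ is nearly constant over many scales.

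## Appendix A. Technical Lemmas

**Lemma A.1.** *Let $\Sigma$ be a finite sum of adapted $[0,1]$-valued variables, and let $\bar\Sigma$ be the sum of their conditional means. Each of the inequalities $\Sigma\le2\bar\Sigma+t$ and $\Sigma\ge\bar\Sigma/2-t$ fails with probability at most $e^{-t}$.*

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\mathbb Ee^{\Sigma-2\bar\Sigma}\le1$ and $\mathbb Ee^{\bar\Sigma/2-\Sigma}\le1$. ∎

**Lemma A.2** (Gordon [17]). *Let $X\in\mathbb R^{N\times r}$, $g\in\mathbb R^N$, $g'\in\mathbb R^r$ and $g_0\in\mathbb R$ have independent standard Gaussian entries. For any continuous function $b$ on the unit sphere of $\mathbb R^N$,*
$$\mathbb P\{\|X^Te\|+g_0\ge b(e)\ \text{for all }e\}\ge\mathbb P\{\|g'\|+g^Te\ge b(e)\ \text{for all }e\}.$$

Let $q$ be a law on $\mathbb Z$, and put $S(j)=\sum_{i\ge j}q(i)$. For $\beta\ge1$, call a block $Z_1,\dots,Z_n$ *$\beta$-regular* if the conditional law of each $Z_i$ given the past lies between $q/\beta$ and $\beta q$. For $\psi\in\Psi$, set
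$$D=n\sum_jq(j)\psi'(j),\qquad V=n\sum_jq(j)\psi(j)^2,\qquad Q=\frac D{\sqrt{1+V}} .$$
Expanding $\psi$ into its jumps gives
$$V=n\sum_{i,j}\psi'(i)\psi'(j)\min\{S(i),S(j)\}. \tag{7}$$

Since $\psi(j)^2(1+nS(j))\le1+V$, the jumps at the points with $2^i\le1+nS(j)<2^{i+1}$ sum to at most $2^{-i/2}\sqrt{1+V}$. Summing over $i$, with $\Lambda=\log_2(2n)$, we get
$$\sum_j\psi'(j)\Big\{\log(2+nS(j))+\frac{\sqrt{nS(j)}}\Lambda\Big\}\le C\sqrt{1+V}. \tag{8}$$
We also use the integral comparison
$$\sum_jnq(j)(2+nS(j))^{-r}\le\int_0^\infty(2+s)^{-r}ds,\qquad r>1. \tag{9}$$

Suppose that $q$ is the law of $\lfloor\pm w/h+\zeta\rfloor$, with $\zeta$ independent of $w$ and possibly zero. Apply Proposition 1(a) given $\zeta$, and then Jensen's inequality. This gives $D^2\le nJ(h)V$, so
$$Q\le\sqrt{nJ(h)}. \tag{10}$$

**Lemma A.3.** *On a $\beta$-regular block, each of the following holds with probability at least $0.98$.*

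*(i) For a given $\psi\in\Psi$, $\hat Q\ge c\beta^{-3/2}Q-5$.*

*(ii) For all $\psi\in\Psi$ simultaneously, $\hat Q\le C\beta^{3/2}(Q+1)$.*

*Proof.* For (i), Lemma A.1 gives $\hat D\ge D/(2\beta)-5$ and $\hat V\le2\beta V+5$.

For (ii), let $K_j$ and $H_j$ count the values equal to $j$ and at least $j$. Put $\mu=\beta nq(j)$, so that $\mathbb Ee^{K_j}\le e^{2\mu}$. For $t\ge1$, Markov's inequality applied to $e^{K_j}-1$ gives
$$\mathbb P(K_j\ge2\mu+t)\le\frac{e^{2\mu}-1}{e^{2\mu+t}-1}\le4\mu e^{-t}.$$
Take $t=\log(200\beta)+2\log(2+nS(j))$. By (9), these probabilities sum to at most $0.01$. Outside the corresponding events, (8) gives
$$\hat D\le2\beta D+C\beta\sqrt{1+V}\quad\text{for all }\psi .$$

Next, for each $i$ with $2^i\ge40\beta$, take the largest $j$ with $nS(j)\ge2^i$, if there is one. By Lemma A.1, $H_j\ge2^i/(4\beta)$ except with probability $e^{-2^i/(4\beta)}$. These probabilities sum to less than $0.01$. Monotonicity then gives $H_j\ge nS(j)/(8\beta)-10$ for every $j$.

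By (7) and its empirical version, $\hat V\ge V/(8\beta)-10$. Hence $1+\hat V\ge c(1+V)/\beta$, and (ii) follows. ∎

## Appendix B. Proof of Proposition 1

Write the objective in (3) as
$$\mathbb E(2\psi-\psi_+^2)(w+h)-\mathbb E(2\psi+\psi_-^2)(w).$$
It is at most 2, and clipping $\psi$ to $[-1,1]$ does not decrease it. For $|\psi|\le1$ it is nondecreasing in $h$. The substitution $\psi(t)\mapsto-\psi(h-t)$ gives the invariance under $w\mapsto-w$, and it exchanges nonnegative and nonpositive functions.

Optimizing over positive multiples of $\psi$ gives (a) for bounded $\psi$. Truncation gives the general case.

For an integer $n$, the quantity $\Delta_{nh}(\psi)$ is the sum of the $\Delta_h(\psi(\cdot+ih))$ over $0\le i<n$. Each of these translates has $W_h\le W_{nh}(\psi)$. Hence $\Delta_{nh}\le n\sqrt{J(h)W_{nh}}$, and $J(nh)\le n^2J(h)$. Positivity of $J$ follows from (f). This proves (b).

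For (c), we may assume $s>s'$, by reflection. Put $A=\mathbb E\psi_+(w+s)^2$ and $A'=\mathbb E\psi_+(w+s')^2$. Applying (a) to $\psi_+^2$ gives $(A-A')^2\le J(s-s')b^2A$. Thus $A\le2A'+b^2J(s-s')$. The negative part is smaller at $s$ than at $s'$.

For (d), note that the objective is additive over the decomposition $\psi=\psi_++(-\psi_-)$. So some $\psi$ of constant sign with $|\psi|\le1$ has objective at least $J(h)/3$. Then $\Delta_h\ge J(h)/6$ and $W_h\le2\Delta_h\le2\sqrt{J(h)W_h}$. Hence $\mathbb E\psi(w)^2\le W_h\le4J(h)$.

For (e), the left side equals
$$\tfrac12\mathbb E\big[|\xi|\{\psi(w+h|\xi|)-\psi(w-h|\xi|)\}\big].$$
Apply (a) given $\xi$, then (b) and the Cauchy–Schwarz inequality.

For (f), let $J^+$ and $J^-$ be the suprema in (3) over nonnegative and nonpositive functions. Then
$$\max(J^+,J^-)\le J\le J^++J^-, \tag{11}$$
and by reflection it suffices to treat $J^+=\sup\Delta_h^2/W_h$. By bounded convergence we may take $\psi(\cdot+h)=\sum_i\mu_i\mathbb I[\cdot\ge t_i]$, a finite sum with $\mu_i\ge0$. Then
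$$\Delta_h=\sum_i\mu_i\mathbb P(t_i\le w<t_i+h),\qquad W_h=\sum_{i,i'}\mu_i\mu_{i'}\mathbb P(w\ge\max(t_i,t_{i'})).$$

Let $\bar\mu_j$ be the total weight of the $t_i$ with $2^{-j-1}<\mathbb P(w\ge t_i)\le2^{-j}$. Then $\Delta_h\le\sum\bar\mu_jM_j^+$ and $W_h\ge\sum2^{-j-1}\bar\mu_j^2$. The Cauchy–Schwarz inequality gives the upper bound.

For the lower bound, choose $t_j$ attaining at least half of $M_j^+$, and take $\mu_j=2^jM_j^+$ for $j\le r$. Put $\Sigma=\sum_{j\le r}2^j(M_j^+)^2$. Then $\Delta_h\ge\Sigma/2$ and
$$W_h\le\sum_{i,j\le r}2^{-|i-j|/2}(2^{i/2}M_i^+)(2^{j/2}M_j^+)\le C\Sigma .$$
Let $r\to\infty$. ∎

## Appendix C. Proof of Theorem 1

By scaling and Proposition 1(b), we may use $J=J(1)$ and prove the conclusions for any fixed constant radius. Let $\mathbf w=(w_2,\dots,w_{N+1})$, and let $X$ have rows $x_k^T$. The residual vector is $\mathbf w+Xu$, where $u=\theta^*-\theta$.

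**Part (i).** The combination of Gordon's inequality with a Moreau envelope follows [9].

*Step 1: the empirical law has little convex information.* Let $J_N$ be the convex information at scale 1 of the empirical law of $\mathbf w$. We claim that, with probability at least $0.96$,
$$NJ_N\le C(NJ+1). \tag{12}$$

Apply Lemma A.3(ii) and (10) to $Z_k=\lfloor w_{k+1}\rfloor$. This gives $\hat D\le K\sqrt{1+\hat V}$ on $\Psi$, where $K=C(1+\sqrt{NJ})$. Let $\psi:\mathbb R\to[0,1]$ be nondecreasing, and put
$$W=\sum_k\psi(w_{k+1}+1)^2,\qquad D_i=\sum_k\{\psi(Z_k+i)-\psi(Z_k+i-1)\}.$$
We have $\sum\psi(Z_k+1)^2\le W$ and $\sum\psi(Z_k+2)^2\le2W+2D_2$. Therefore
$$D_1\le K\sqrt{1+W},\qquad D_2\le K\sqrt{1+2W+2D_2}.$$
The empirical objective (3), multiplied by $N$, is at most $2(D_1+D_2)-W\le CK^2$. Repeating the argument for $-\mathbf w$ and using (11) proves (12).

From now on, fix $\mathbf w$ satisfying (12). For suitable $c$ and $d_0$, we have $NJ_N\le\delta d$ with $\delta$ as small as we wish.

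*Step 2: a level that the small ball does not go below.* Put $a=\sqrt d/10$, $\mathcal A=\arg\min\Phi$ and $\mathsf R(z)=\sum_k\Phi(z_k)$. We define a nondecreasing 1-Lipschitz function $\varepsilon$, acting on vectors coordinatewise, and a level $\phi$.

If $\operatorname{dist}(\mathbf w,\mathcal A^N)\le a$, let $\varepsilon(z)=z-\operatorname{proj}_{\mathcal A}(z)$ and $\phi=\min\mathsf R$.

Otherwise, consider $\|\mathbf w-\operatorname{prox}_{t\Phi}(\mathbf w)\|$. It varies continuously from 0 to $\operatorname{dist}(\mathbf w,\mathcal A^N)$ as $t$ runs over $(0,\infty)$. After multiplying $\Phi$ by a positive constant, we may therefore assume that $\varepsilon(z)=z-\operatorname{prox}_\Phi(z)$ satisfies $\|\varepsilon(\mathbf w)\|=a$. Put $\mathbf z=\mathbf w-\varepsilon(\mathbf w)$ and $\phi=\mathsf R(\mathbf z)+3a^2/4$. Since $\varepsilon(\mathbf w)\in\partial\mathsf R(\mathbf z)$,
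$$\mathsf R(\mathbf w+Xu)\ge\mathsf R(\mathbf z)+a^2-\|u\|\,\|X^T\varepsilon(\mathbf w)\| .$$
With probability at least $0.99$, $\|X^T\varepsilon(\mathbf w)\|\le2a\sqrt d=20a^2$.

So in both cases, with probability at least $0.99$,
$$\mathsf R(\mathbf w+Xu)\ge\phi\quad\text{for all }\|u\|\le1/80. \tag{13}$$

*Step 3: a Gaussian perturbation stays near this level.* Let $g$ be standard Gaussian in $\mathbb R^N$, and put $\Gamma=g^T\{\varepsilon(\mathbf w+g)-\varepsilon(\mathbf w)\}$. Since $\varepsilon$ is nondecreasing and 1-Lipschitz,
$$\|\varepsilon(\mathbf w+g)-\varepsilon(\mathbf w)\|^2\le\Gamma .$$
Proposition 1(e), applied to the empirical law, gives
$$\mathbb E\Gamma\le C\{\delta d\,\mathbb E\|\varepsilon(\mathbf w+g)\|^2\}^{1/2}\le C\{\delta d(a^2+\mathbb E\Gamma)\}^{1/2}.$$
Hence $\mathbb E\Gamma\le a^2/800$ for small $\delta$. For large $d$, both $\Gamma$ and $g^T\varepsilon(\mathbf w)$ are then at most $a^2/8$ with probability at least $0.98$.

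On this event, the point $\mathbf z'=\mathbf w+g-\varepsilon(\mathbf w+g)$ is within $2a$ of $\mathbf w+g$. It also satisfies $\mathsf R(\mathbf z')\le\phi$. This is clear in the first case. In the second, the Moreau envelope
$$\mathsf M(z)=\mathsf R(z-\varepsilon(z))+\tfrac12\|\varepsilon(z)\|^2$$
is convex with gradient $\varepsilon$, so
$$\mathsf R(\mathbf z')\le\mathsf M(\mathbf w+g)\le\mathsf M(\mathbf w)+g^T\varepsilon(\mathbf w+g)\le\phi .$$

Let $\mathcal C$ be the intersection of $\{\mathsf R\le\phi\}$ with a sufficiently large ball. It is compact and convex, and
$$\mathbb P\{\operatorname{dist}(\mathbf w+g,\mathcal C)>2a\}\le0.03. \tag{14}$$

*Step 4: a distant parameter reaches this level.* Write $X=(g_1,X')$, where $g_1$ is the first column. Put $s=2^{-1/2}$ and
$$b(e)=s^{-1}\Big\{e^T(\mathbf w+sg_1)-\max_{z\in\mathcal C}e^Tz\Big\}.$$
Suppose that the set $\{\mathbf w+sg_1+X'u':\|u'\|\le s\}$ misses $\mathcal C$. By separation, some unit vector $e$ has $\|X'^Te\|<b(e)$.

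Apply Lemma A.2 given $g_1$, and note that $g_0\le0$ with probability $1/2$. The probability of a miss is then at most
$$2\,\mathbb P\{\operatorname{dist}(\mathbf w+sg_1-sg,\mathcal C)>s\|g'\|\}.$$
The vector $sg_1-sg$ is standard Gaussian, and $s\|g'\|\ge2a$ with probability at least $0.99$. By (14), the probability of a miss is at most $0.08$.

Otherwise, some $u=(s,u')$ has $\mathsf R(\mathbf w+Xu)\le\phi$ and $\|u\|>1/80$. Together with (13), this proves (i). The exceptional probabilities sum to at most $0.13$.

**Part (ii).** Take $\psi$ from Proposition 1(d). Let $\Phi$ be a primitive of $\varphi=\psi-\mathbb E\psi(w)$, which is a convex loss. Put $\delta_k=\psi(w_{k+1}+1)-\psi(w_{k+1})\in[0,1]$, with mean $\Delta\ge J/6$. By monotonicity,
$$\Phi(w_{k+1}+t)-\Phi(w_{k+1})\ge t\varphi(w_{k+1})+\delta_k(t_+-1).$$
For $u=re$ with $\|e\|=1$, it follows that
$$N\{R_N(\theta)-R_N(\theta^*)\}\ge r\Big\{\sum_k\delta_k(e^Tx_k)_+-\Big\|\sum_kx_k\varphi(w_{k+1})\Big\|\Big\}-\sum_k\delta_k .$$

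The norm has mean at most $C\sqrt{Nd\Delta}$. The first sum has mean at least $cN\Delta$, since $\mathbb E(e^Tx_k)_+=\frac12\mathbb E|e^Tx_k|\ge c$. By symmetrization and contraction [18], the largest deviation of this sum from its mean, over all $e$, has expectation at most $C\sqrt{Nd\Delta}$.

By Markov's inequality, with probability at least $3/4$ the right side is at least
$$r\big(cN\Delta-C\sqrt{Nd\Delta}\big)-CN\Delta$$
for all $r$ and $e$. If $NJ\ge Cd$, this is positive for all $r$ above a constant. ∎

## Appendix D. Proof of Theorem 2

Let $u=\theta^*-\theta_k$, and let $u^+=u-x\psi(w+u^Tx)$ be its value after one step. We first show that, for every nondecreasing $\psi$,
$$\mathbb E\|u^+\|^{-4}\le\|u\|^{-4}\{1+CJ(\|u\|)/d\}. \tag{15}$$

Scale so that $\|u\|=1$, and write $J=J(1)$. Put $\xi=u^Tx$ and $\chi=\|x\|^2-\xi^2$. The variable $\chi$ is chi-squared with $d-1$ degrees of freedom and is independent of $(\xi,w)$. If $\psi$ takes the value $t$, then $\|u^+\|^2$ equals
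$$E(t)=(1-\xi t)^2+t^2\chi .$$
This quadratic is smallest at $\xi/(\xi^2+\chi)$. Its minimum is $1/\Theta$, where $\Theta=1+\xi^2/\chi$. Therefore
$$E^{-2}=1-2(E-1)+(E-1)^2(2E^{-1}+E^{-2})\le1-2(E-1)+3\Theta^2(E-1)^2 .$$
Since $E-1=-2\xi t+t^2\chi\Theta$, we obtain
$$E^{-2}\le1+4\xi t-2t^2\chi+24\xi^2t^2\Theta^2+48t^4(\chi^2+\xi^8\chi^{-2}).$$

Put $\eta=1/(7\sqrt d)$. For $|t|\le\eta$ and large $d$, averaging over $\chi$ gives
$$\mathbb E_\chi E(t)^{-2}\le1+4\xi t-dt^2+C(1+\xi^8)t^2. \tag{16}$$

For $|t|>\eta$, let $\bar t$ be $t$ clipped to $[-\eta,\eta]$. Then $E(t)\ge E(\bar t)$ unless $|\xi|>\eta\chi$. Hence
$$E(t)^{-2}\le E(\bar t)^{-2}+\Theta^2\xi^2/(\eta\chi)^2 .$$
The average of the last term over $\chi$ is at most $C(1+\xi^8)\eta^2$. So (16) holds for all $t$, with $\bar t$ on its right side.

Let $\bar\psi$ be the clipped function, and put $W=\mathbb E\bar\psi(w+\xi)^2$. Proposition 1(e) gives $\mathbb E\xi\bar\psi(w+\xi)\le C\sqrt{JW}$. Averaging Proposition 1(c) over a Gaussian $s'$ gives
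$$\mathbb E_w\bar\psi(w+\xi)^2\le2W+C\eta^2(1+\xi^2)J .$$
Consequently, for $d\ge d_0$,
$$\mathbb E\|u^+\|^{-4}\le1+C\sqrt{JW}-(d-C)W+CJ/d\le1+CJ/d .$$
This is (15).

**Part (i).** Put $h_j=2^{-j}h_0$ and
$$U(u)=\sum_{j=1}^m\frac d{J(h_j)}\min\{1,(h_j/\|u\|)^4\}.$$
A term with $h_j\ge\|u\|$ cannot increase. By (15) and Proposition 1(b), any other term increases in mean by at most $C(h_j/\|u\|)^2$. So $U$ increases in mean by at most $C$ per step.

At time $\nu$, $U$ equals $T'=\sum_{j=1}^md/J(h_j)\ge T_m(h_0)/2$. Initially, it is at most $T'/16$. Optional stopping gives $\mathbb P(\nu\le N)\le1/16+CN/T'$, which proves (i).

**Part (ii).** Take $\psi$ from Proposition 1(d), at the power of two lying in $(\|u\|/2,\|u\|]$. Then
$$\mathbb E[u^Tx\,\psi(w+u^Tx)]\ge c\|u\|J(\|u\|).$$
By Proposition 1(c), $\mathbb E[\|x\|^2\psi(w+u^Tx)^2]\le CdJ(\|u\|)$. With $\psi_k=c\|u\|\psi/d$, we obtain
$$\mathbb E\|u^+\|^2\le\{1-cJ(\|u\|)/d\}\|u\|^2 .$$

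Let $U_1(0)=0$, and let $U_1$ have slope $d/(r^2J(r))$ at $s$, where $r=\max(\sqrt s,h_m)$. This function is concave. Hence $U_1(\|u\|^2)$ decreases in mean by at least $c$ at every step before time $\nu$. Since $U_1(h_0^2)\le CT_m(h_0)$, part (ii) follows. ∎

## Appendix E. Proof of Lemma 1

In this appendix and the next, constants do not depend on $\lambda$.

*Step 1: reductions.* By A2), $\mathbb E[\|x_k\|^6\mid\mathcal F_k]\le\kappa d^3$. So a sample is skipped with conditional probability at most $\kappa/B^6$. By Hölder's inequality, skipping lowers the variance of $e^Tx_k$ by at most $C(\kappa/B^6)^{2/3}$.

Fix $B$ large. The conditional law of the next retained regressor is a mixture of the laws conditioned on retention. So the retained samples satisfy A1), satisfy A2) with $2\kappa$, and have $\|x_k\|\le B\sqrt d$. Each takes at most two time steps in conditional mean.

Scale so that $h=1$, and write $J=J(1)$ and $u=\theta^*-\theta$. For $\sigma=-1$, replace $(x,y,w)$ by $(-x,-y,-w)$.

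The density $\rho$ of $w+\zeta$ inherits from $\pi$ the inequality
$$\rho(z+t)\le(1+|t|)^4\rho(z). \tag{17}$$
Let $q$ be the law of $\lfloor w+\zeta\rfloor$. By (17), A2) and Jensen's inequality, blocks of residuals at $\theta$ are $\beta$-regular with $\beta=C(1+\|u\|)^4$.

*Step 2: a good loss exists.* For one of the two signs, Proposition 1(d) provides a nonnegative function. Subtract its limit at $-\infty$ and call the result $\psi^*$. Then
$$\psi^*(w+1)-\psi^*(w)\le\psi^{*\prime}(\lfloor w\rfloor+1)+\psi^{*\prime}(\lfloor w\rfloor+2).$$
Given $w$, the variable $\lfloor w+\zeta\rfloor$ equals each of these two integers with probability at least $\pi(3)$. Hence $D(\psi^*)\ge cnJ$.

By Proposition 1(b) and (c), and since $\mathbb E\zeta^2<\infty$, we have $V(\psi^*)\le n\mathbb E\psi^*(w+\zeta)^2\le CnJ$. Therefore
$$Q(\psi^*)\ge c\sqrt{nJ}\quad\text{if }nJ\ge1. \tag{18}$$

*Step 3: the search finds its jumps.* Let $C_1$ be a large absolute constant. Call $j$ *useful* if
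$$nq(j)\ge C_1\beta^2\{\log(2+nS(j))+\sqrt{nS(j)}/\Lambda\}.$$
There are at most $n$ useful points. Since $J\le2$, the hypothesis of the lemma allows us to assume that $n$ is large. We claim that, with probability at least $0.98$, every useful $j$ has a substitute $j'\in\mathcal T$ with
$$q(j')\ge\frac{q(j)}{16\beta^2},\qquad S(j')\le14\beta^2S(j). \tag{19}$$

First suppose that $\beta nS(j)\le\Lambda^5/4$. The point $j$ is absent from the block with probability at most
$$e^{-nq(j)/\beta}\le nq(j)(2+nS(j))^{-C_1}.$$
By (9), these probabilities sum to less than $0.01$. By Lemma A.1, more than $\Lambda^5$ values are at least $j$ with probability at most $e^{-\Lambda^5/2}$. Outside these events, $j$ itself belongs to $\mathcal T$.

Now suppose that $\beta nS(j)>\Lambda^5/4$, and write $q=q(j)$ and $S=S(j)$. Usefulness gives $nq\ge C_1\beta\Lambda/2$. Choose the power of two $L$ with $40\beta\Lambda\le Lq<80\beta\Lambda$. Let $P$ be the largest power of two with $(P-1)\beta S\le1/2$. Then
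$$1/(4\beta S)\le P\le L\le n/2 .$$

A group nominates $j$ with conditional probability at least $P(q/\beta)(1-\beta S)^{P-1}\ge Pq/(2\beta)$. The product of this bound and the number of groups is at least
$$\min\Big\{\frac{\Lambda^3nq^2}{1280\beta^3S},\ \frac{nq}{4\beta}\Big\}\ge3\Lambda .$$
So $j$ is nominated except with probability $e^{-3\Lambda}$.

Apply Lemma A.1 with $t=4\Lambda$ to all counts of all nominees. The total failure probability is at most $4n\Lambda^2e^{-4\Lambda}$. Outside this event, the nominee $j$ has $K_j\ge Lq/(4\beta)$ and $H_j\le3\beta LS$.

Let $r$ be the least power of two with $r\ge H_j$, and let $j'$ be the winner for $(P,L,r)$. Then
$$2\beta Lq(j')+4\Lambda\ge\frac{Lq}{4\beta},\qquad \frac{LS(j')}{2\beta}-4\Lambda\le6\beta LS .$$
These inequalities give (19). A union bound proves the claim.

*Step 4: fitting and validation.* Delete the jumps of $\psi^*$ at the points that are not useful. By (8), this lowers $D$ by at most $C\beta^2\sqrt{1+V(\psi^*)}$. Move every remaining jump to its substitute, and call the result $\psi^\circ\in\Psi$. By (7), (18) and (19),
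$$Q(\psi^\circ)\ge c\beta^{-3}\sqrt{nJ}\quad\text{if }nJ\ge C\beta^4 .$$

On the second block, the fitted $\psi$ has $\hat Q(\psi)\ge\hat Q(\psi^\circ)$. The two parts of Lemma A.3 then give $Q(\psi)\ge c\beta^{-6}\sqrt{nJ}-C$.

On the third block, Lemma A.3(i) gives $\hat Q(\psi)\ge c\beta^{-15/2}\sqrt{nJ}-C$. This is at least $\lambda^4$ when $nJ\ge C\lambda^8\beta^{15}$. The exceptional probabilities sum to at most $0.08$. ∎

## Appendix F. Proof of Lemma 2

We keep the reductions of Appendix E. Beyond the threshold of Lemma 1, each further doubling of $n$ has conditional probability at most $0.1$. So the final $n$ has mean at most $C\lambda^8(1+a)^{60}/J$. A round retains at most $12n+(\lambda+1)dn$ samples, which gives the bound on its duration.

*Step 1: the mean of one block.* Consider a block of size $L=dn$, with $\psi$, $v$ and $u=\theta^*-\theta'$ fixed beforehand. Let $\mu$ be the average of the conditional laws of its regressors. This random law satisfies the moment bounds in A2) with $2\kappa$.

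Let $\bar D$ and $\bar V$ be the sums of the conditional means of the terms of $\hat D$ and $\hat V$. Put
$$f(s)=\mathbb E\psi(\lfloor w+\zeta+s\rfloor),\qquad \bar G=L\operatorname{Cov}_\mu(x,f(u^Tx)).$$
Then $f'(s)=\sum_j\psi'(j)\rho(j-s)$. By (17),
$$f'(s+t)\le(1+|t|)^4f'(s),\qquad \bar D\asymp L\,\mathbb E_\mu f'(u^Tx).$$

We claim that there are constants $c_0\le1\le C_0$ such that
$$u^T\bar G\ge c_0\|u\|\min(\|u\|,1)\bar D\quad\text{for all }u, \tag{20}$$
$$\|\bar G\|\le C_0\|u\|\bar D\quad\text{if }\|u\|\le1. \tag{21}$$

For (20), put $r=\|u\|>0$, and let $\xi,\xi'$ be independent copies of $u^Tx/r$ under $\mu$. Then
$$\operatorname{Cov}(\xi,f(r\xi))=\tfrac12\mathbb E\big[(\xi-\xi')\{f(r\xi)-f(r\xi')\}\big],$$
and the integrand is nonnegative. For every value of $\xi$, the Paley–Zygmund inequality gives $|\xi-\xi'|\ge c$ with probability at least $c$. On that event, $|f(r\xi)-f(r\xi')|\ge c\min(r,1)f'(r\xi)$. This proves (20).

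For (21), use $|f(s)-f(0)|\le f'(0)|s|(1+|s|)^4$, Hölder's inequality with sixth moments, and $\bar D\ge cLf'(0)$.

*Step 2: the fluctuation of one block.* Write $\psi_k=\psi(Z_k)$, let $\mathbb E_k$ be the conditional mean given the past, and let $\bar x$ be the mean of $\mu$. Then
$$\hat G-\bar G=\sum(x_k\psi_k-\mathbb E_kx_k\psi_k)-\hat x\sum(\psi_k-\mathbb E_k\psi_k)-(\hat x-\bar x)\sum\mathbb E_k\psi_k .$$
The two martingales have predictable variations at most $B^2d\bar V$ and $\bar V$. Also,
$$\|\hat x\|\le B\sqrt d,\qquad \mathbb E\|\hat x-\bar x\|^2\le B^2d/L,\qquad \sum\mathbb E_k\psi_k\le\sqrt{L\bar V}.$$
Stop the martingales before the partial sum of $\bar V$ exceeds $4v$. Chebyshev's inequality gives
$$\mathbb P\{\|\hat G-\bar G\|>\lambda\sqrt{dv},\ \bar V\le4v\}\le C/\lambda^2. \tag{22}$$

Call the block *typical* if the event in (22) does not occur and the bounds of Lemma A.1, with $t=\lambda$, hold for $\hat D$ and $\hat V$. A block is typical with probability at least $1-C/\lambda^2$. Fix $\gamma=c_0/(27C_0^2)$.

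*Step 3: false acceptance is unlikely.* Suppose that the test block is typical and the round accepts. Since $v\ge\lambda^2$, we have $\bar V\le4v$ and $\bar D\ge\hat D/4$. If $\|u\|>1/2$, then (20) gives, for large $\lambda$,
$$\|\hat G\|\ge c_0\bar D/2-\lambda\sqrt{dv}\ge(c_0/8-1/\lambda)\hat D>\gamma\hat D .$$
This contradicts acceptance. So the first requirement for correctness holds with probability at least $1-C/\lambda^2$, from any state.

For the rest of the proof, assume $a\le1$, so that $\beta\le C$.

*Step 4: the selected loss is good.* Consider the third block of a trial with $\epsilon=nJ\le\lambda^{-4}$. By Markov's inequality and Lemma A.1, except with probability $2\epsilon^{1/4}$,
$$\hat D\le\beta D\epsilon^{-1/4},\qquad \hat V\ge V/(2\beta)-\log(1/\epsilon).$$
Then (10) gives $\hat Q\le C\epsilon^{1/4}\sqrt{1+\log(1/\epsilon)}<\lambda^4$. Summing a geometric series, the probability that any such trial succeeds is at most $C/\lambda$.

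By Lemma 1, the expected number of other trials that are started is at most $C\log\lambda$. By Lemma A.1, except with probability $Ce^{-\lambda}\log\lambda$, all their third blocks satisfy
$$\hat D\le2\beta D+\lambda,\qquad \hat V\ge V/(2\beta)-\lambda .$$
For the successful trial, these bounds and the definition of $v$ give
$$dD\ge c\lambda^3\sqrt{dv},\qquad dV\le Cv/\lambda. \tag{23}$$

*Step 5: the descent is accepted.* All $\lambda+1$ blocks of size $dn$ are typical with probability at least $1-C/\lambda$. Suppose that they are, and that (23) holds.

A block taken at $\|u\|\le1$ has $\bar D\ge c\lambda^3\sqrt{dv}$ and $\bar V\le Cv/\lambda$. For large $\lambda$, it therefore satisfies
$$\bar D/3\le\hat D\le3\bar D,\qquad \hat D\ge\lambda^2\sqrt{dv},\qquad \hat V\le v,\qquad \|\hat G-\bar G\|\le C\bar D/\lambda^2 .$$
By (20), (21) and the choice of $\gamma$,
$$\|u-\gamma\bar G/\hat D\|^2\le(1-\gamma c_0/3)\|u\|^2 .$$
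So one descent step replaces $\|u\|$ by at most $(1-c)\|u\|+C/\lambda^2$. This preserves the bound $\|u\|\le1$, and after $\lambda$ steps it gives $\|u\|\le C/\lambda^2$.

On the test block, (21) now gives $\|\hat G\|\le C\hat D/\lambda^2\le\gamma\hat D$. Also $\|\theta'-\theta\|\le2$. All four acceptance conditions hold, which completes the proof. ∎
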